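# Lower Bounds on Search for Positive and Negative Reachability Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Quesada and Brown introduced the problem of selecting a subgraph that provides short paths between some pairs of vertices and denies them between others. On $n$ vertices, exhaustive search takes time $2^{O(n^2)}$, while their NP-completeness proof supports only an exponent linear in $n$. We prove that, for polynomially bounded non-negative costs, the problem can be solved in time $2^{n^{2-\varepsilon}}$ for some $\varepsilon>0$ if and only if the Satisfiability Hypothesis of Stearns and Hunt is false. The same equivalence holds for unit-cost Directed Steiner Network and for the Boolean rank of an $n\times n$ matrix. Under the hypothesis, the best power of $n$ in the exponent for $n^\alpha$ negative constraints, $0<\alpha\le1$, is $1+\alpha$. Without any hypothesis, we construct instances with $q\le n$ negative constraints on which nogood learning over edge, reachability, path-cost and dominator variables needs $2^{\Omega(qn)}$ steps, provided each explanation involves at most a small constant times $qn$ vertex pairs. This is optimal up to the constant in the exponent.

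**2012 ACM Subject Classification** Theory of computation → Constraint and logic programming

**Keywords and phrases** Reachability Constraints, Satisfiability Hypothesis, Nogood Learning

## 1 Introduction

An access control system must let some users reach a room while keeping others away from it. Quesada and Brown [18] express such requirements as positive and negative reachability constraints on a subgraph, with optional bounds on path lengths. They prove that satisfiability is NP-complete, and solve instances by branching on edges and propagating path costs, transitive closure and dominators. They suggest nogood learning and restarts as the next improvements.

A graph on $n$ vertices can have $2^{\Theta(n^2)}$ subgraphs. For many graph problems it suffices to search over subsets, partitions or orderings of the vertices, of which there are only $2^{O(n\log n)}$. The reduction in [18] leaves this possibility open, since it spends three vertices on each clause. We encode $N$ clauses with $O(\sqrt{N\log N})$ vertices, and obtain the following results. Here $q$ is the number of negative constraints, and the Satisfiability Hypothesis (SH) says that CNF formulas of length $L$ cannot be decided in time $2^{L^{1-\varepsilon}}$.

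- Satisfiability can be decided in time $2^{O(qn\log n)}$. Under SH, for $q=n^\alpha$ with $0<\alpha\le1$, no power of $n$ can be saved in the exponent (Theorem 8).
- For polynomially bounded costs, an algorithm with time $2^{n^{2-\varepsilon}}$ exists exactly when SH is false. The hypothesis is therefore necessary as well as sufficient. The same holds for minimising the number of edges under positive constraints alone, and for Boolean rank (Theorem 10).
- Unconditionally, nogood learning over the variables of [18] can need $2^{\Omega(qn)}$ steps for $q\le n$, and hence $2^{\Omega(n^2)}$ steps for $q=n$. This holds even if one explanation may combine a small constant times $qn$ vertex pairs (Theorem 13).

After discussing earlier work, we give the reductions from and to satisfiability. We then define the class of learning solvers and construct the instances that are hard for them.

## 2 Related Work

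The closest result is the NP-completeness theorem of [18]. Boolean rank was proved NP-complete by Orlin [17], and has been studied with the rank as a parameter [7]. For these problems, and for Directed Steiner Network, we know of no earlier lower bound with a nearly quadratic exponent in the number of vertices or rows. Kowalik and Socała [11] encode a formula of size $N$ as a list edge colouring instance with $O(\sqrt N)$ vertices. Their colours name the variables, so each edge carries $\Theta(\log N)$ bits. Our graphs have no labels. Kulikov and Mihajlin [12] give a barrier to proving, by fine-grained reductions, lower bounds that are fully exponential in the bit length of the input.

Such results were traditionally stated under the Exponential Time Hypothesis, which recent preprints report to be false (see [14, 15]). Following [14], we use the older and weaker SH [22].

We use several established ideas. Routing a formula through a fixed network appears in [1, 13], and Lemma 6 is Beneš's rearrangeability argument [5]. Lemma 9 uses sampling in the style of Clarkson and Shor [8]. It plays the role, for integer distances, that sparsification [10] and hypergraph containers [2, 19] play for Boolean variables. Section 4 uses parity formulas on expanders [24], the width argument of [4], restrictions of parity substitutions (see [3]), and the switching argument of [21].

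## 3 Complexity of Reachability Constraints

### 3.1 Input and Output

- **Input.** A directed graph $G=(V,E)$ with $n$ vertices and non-negative integer edge costs, and two sets of constraints:
  - $(s,t,\lambda)\in PRC$ requires a path from $s$ to $t$ of cost at most $\lambda$.
  - $(s,t,\lambda)\in NRC$ forbids paths from $s$ to $t$ of cost less than $\lambda$.

  An *unbounded* constraint $(s,t)$ requires some path, or forbids all paths. We write $q=|NRC|$.
- **Output.** Whether some subgraph $G'$ satisfies all constraints. We may also impose a budget on the total edge cost (Obj 2 in [18]), or on the sum of the distances between the positive pairs (Obj 3).

Algorithms are deterministic, and running times omit factors polynomial in the input length.

▶ **Definition 1** (Three-layer instance). *An instance has three layers if $V$ is partitioned into $A,B,C$, all edges have cost 1 and go from $A$ to $B$ or from $B$ to $C$, and all constraints are unbounded pairs in $A\times C$.*

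Such an instance is unchanged if we give the positive constraints bound 2 and the negative constraints bound 3.

▶ **Definition 2** (SH [22], as formulated in [15]). *For every $0<\varepsilon<1$, no algorithm decides CNF-SAT on inputs of bit length $L$ in time $O(2^{L^{1-\varepsilon}})$.*

### 3.2 Exhaustive search

Trying every subgraph takes time $2^{|E|}$. With few negative constraints we can do better.

▶ **Proposition 3.** *Satisfiability, without a budget, can be decided in time $n^{qn}$, and in time $2^{qn}$ if the negative constraints are unbounded.*

**Proof.** For each $(s,t,\lambda)\in NRC$, choose an out-tree of $G$ rooted at $s$. There are at most $n^n$ choices. Let $\delta(v)$ be the cost of the tree path to $v$, or $\infty$ outside the tree, and require $\delta(t)\ge\lambda$. For an unbounded constraint, instead choose $\delta\in\{0,\infty\}^V$ with $\delta(s)=0$ and $\delta(t)=\infty$.

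Delete every edge $(u,v)$ for which some chosen $\delta$ has $\delta(v)>\delta(u)+\mathrm{cost}(u,v)$. The remaining graph satisfies $NRC$, and we accept if it satisfies $PRC$. If a solution $G'$ exists, choosing its shortest-path trees, or its reachable sets, deletes none of its edges. ◀

### 3.3 From formulas to graphs with few vertices

We represent variables by edges and clauses by pairs of vertices. A single negative constraint will keep a whole row of variables consistent.

▶ **Definition 4** (Array formula). *An array formula is a CNF formula whose variables occupy distinct cells of an array. The literal $(r,j,\sigma)$ says that the variable in row $r$ and column $j$ has value $\sigma\in\{0,1\}$. A* window *is a set of rows, no two of which occupy a common column. Each clause is assigned a window containing the rows of its literals. The* test *of a clause is the set of pairs $(j,\sigma)$ that occur in its literals.*

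A clause is determined by its window and its test, because a window has at most one variable in each column. Many clauses can share a window, and many can share a test. We count only distinct windows and tests.

▶ **Lemma 5.** *An array formula can be transformed in polynomial time into an equisatisfiable three-layer instance with one vertex per row, window and test, three vertices per column, and $\sum_W|W|$ negative constraints, where $W$ ranges over the windows.*

**Proof.** We construct the instance as follows.

1. $A$ consists of the rows and tests, $B$ of the pairs $(j,\sigma)$, and $C$ of the columns and windows.
2. For each occupied cell $(r,j)$ and each $\sigma$, add the edge $r\to(j,\sigma)$, and the edges $(j,\sigma)\to W$ for all windows $W\ni r$.
3. Add all edges $(j,\sigma)\to j$, and the edges $T\to(j,\sigma)$ for each test $T$ and each $(j,\sigma)\in T$.
4. Put $(r,j)$ in $PRC$ for each occupied cell. Put $(T,W)$ in $PRC$ for each clause with test $T$ and window $W$.
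5. Put $(r,W)$ in $NRC$ whenever $r\in W$.

For any truth assignment $\pi$, define a subgraph $G_\pi$. It keeps all edges of step 3. It keeps $r\to(j,\sigma)$ when $(r,j,\sigma)$ is false. It keeps $(j,\sigma)\to W$ when $(r,j,\sigma)$ is true, where $r$ is the unique row of $W$ that occupies column $j$.

A path from $r$ to $W\ni r$ in $G_\pi$ would need the same literal to be false and true, so $G_\pi$ satisfies $NRC$. It satisfies every constraint $(r,j)$, since each variable has a false literal. It satisfies $(T,W)$ exactly when $\pi$ satisfies that clause. Thus a satisfying assignment gives a solution.

Conversely, let $G'$ be a solution. For each occupied cell, the constraint $(r,j)$ forces an edge $r\to(j,\sigma)$ into $G'$. Choose one, and give the variable the value $1-\sigma$. Each clause has a path $T\to(j,\sigma)\to W$ in $G'$, which corresponds to one of its literals $(r,j,\sigma)$, with $r\in W$. If that literal were false, $G'$ would contain the forbidden path $r\to(j,\sigma)\to W$. So every clause is satisfied. ◀

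An arbitrary formula may have too many windows and tests. We deal with this by copying the value of each variable to its clauses through a fixed network. Words are over $\{0,1,2\}$. The $i$-th *factor* of a word of length $2d$ consists of its letters $i+1,\dots,i+d$.

▶ **Lemma 6.** *Let $(x^o)_{o\in O}$ and $(y^o)_{o\in O}$ each be a family of distinct words of length $d$. In polynomial time we can find words $m^o$ of length $d$ such that, for each $0\le i\le d$, the $i$-th factors of the words $x^om^o$ are distinct, and so are those of the words $y^om^o$.*

**Proof.** We choose the words $m^o$ one letter at a time. Suppose the $i$-th factors are distinct. Form a bipartite multigraph with one edge for each $o$. Its left end is the last $d-1$ letters of the $i$-th factor of $x^om^o$, and its right end is defined in the same way from $y^om^o$. All degrees are at most 3, so by König's theorem we can properly colour the edges with three colours. Taking the colour of $o$ as the next letter of $m^o$ makes the next factors distinct on both sides. ◀

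▶ **Lemma 7.** *Let $\varphi$ have at most $3^{d-1}$ variables and at most $3^{d-1}$ clauses, with at most three literals per clause and three occurrences per variable. For any $0\le\ell<d$, we can construct, in time polynomial in $3^d$, an equisatisfiable array formula with $O(d3^\ell)$ rows and windows and $O(3^{d-\ell})$ columns and tests. Each window has at most two rows.*

**Proof.** Name the variables by distinct words of length $d-1$, and do the same for the clauses. For each occurrence $o$, let $x^o$ be the name of its variable followed by its index among the occurrences of that variable. Let $y^o$ be the name of its clause followed by its position in the clause.

Apply Lemma 6. For $0\le i\le d$, let $w_i^o$ and $w_{2d-i}^o$ be the $i$-th factors of $x^om^o$ and $y^om^o$ respectively. Both definitions give $w_d^o=m^o$.

For $0\le i\le2d$, create a variable $z_{o,i}$. Its row is $i$ together with the first $\ell$ letters of $w_i^o$. Its column is $i\bmod2$ together with the other $d-\ell$ letters. These cells are distinct. Add the following clauses:

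1. the binary clauses for $z_{o,0}\leftrightarrow z_{o',0}$, when $o$ and $o'$ are occurrences of the same variable;
2. the binary clauses for $z_{o,i}\leftrightarrow z_{o,i+1}$;
3. the clauses of $\varphi$, with the variable at occurrence $o$ replaced by $z_{o,2d}$.

The result is satisfiable exactly when $\varphi$ is. Assign to each clause the set of its own rows.

In a clause of type 1 or 3, the words differ only in their last letter. The clause therefore lies in one row, and there are $O(3^{d-\ell})$ possible tests.

In a clause of type 2, the two rows use columns of opposite parity, so they form a window. The two words are the prefix and the suffix, in some order, of one word of length $d+1$. The window is determined by $i$ and the first $\ell+1$ letters of that word. The test is determined by its last $d-\ell+1$ letters, the parities and the signs. The stated counts follow. ◀

A CNF formula of length $L$ can be put in the form required by Lemma 7 with $O(L)$ variables and clauses, by splitting long clauses and linking copies of each variable in a cycle of implications [23]. For a 3SAT formula with $N$ clauses, the same step gives $O(N)$ variables and clauses. Choosing $3^\ell=\Theta(\sqrt{N/\log N})$ then gives the three-layer instance with $O(\sqrt{N\log N})$ vertices announced in Section 1.

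▶ **Theorem 8.** *Assume SH, and let $0<\alpha\le1$ and $\varepsilon>0$. No algorithm decides three-layer instances with $q\le n^\alpha$ in time $O(2^{n^{1+\alpha-\varepsilon}})$.*

**Proof.** By decreasing $\alpha$ and $\varepsilon$ slightly, we may assume that $\alpha$ is rational. Take a CNF formula of length $L$, and put it in the above form with at most $N=O(L)$ variables and clauses. Apply Lemmas 7 and 5 with $3^d=\Theta(N)$ and $3^\ell=\Theta(N^{\alpha/(1+\alpha)})$. The instance has $O(N^{1/(1+\alpha)}\log N)$ vertices and $q=O(N^{\alpha/(1+\alpha)}\log N)$.

Add isolated vertices until $q\le n^\alpha$. We still have $n\le L^{1/(1+\alpha)+o(1)}$. The supposed algorithm would decide the formula in time $2^{L^{1-\varepsilon/(1+\alpha)+o(1)}}$, contradicting SH. ◀

By Proposition 3, the power $1+\alpha$ is best possible, even with length bounds.

### 3.4 From graphs back to formulas

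We now ask whether a faster SAT algorithm would help. The direct encoding of the negative constraints has up to $n^3$ triangle inequalities, which is too many. We show that a small amount of guessing makes almost all of them redundant.

For $n\times n$ matrices $X,Y,Z$, call $(u,v,w)$ a *violation* if $X_{uv}+Y_{vw}+Z_{wu}<0$. All matrices in the next lemma have integer entries in $[-\Lambda,\Lambda]$.

▶ **Lemma 9.** *For $1\le\tau\le n$, we can compute in time $2^{O((n^2/\tau)\log(n\Lambda))}$ a list of triples $(X',Y',Z')$, each with $O(\tau^6n^2)$ violations, such that every triple $(X,Y,Z)$ without violations is entrywise at least some member of the list.*

**Proof.** Suppose $(X,Y,Z)$ has at most $M$ violations, where $M\ge n^2$. We first find $X'\le X$ with a short description, such that $(X',Y,Z)$ has at most $12\tau^2M$ violations.

Put $R=\lceil\tau M/n^2\rceil$. Call a cell $(u,v)$ *heavy* if it lies in more than $R$ violations. There are at most $n^2/\tau$ heavy cells, and on them we set $X'_{uv}=X_{uv}$.

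Let $S$ contain each index $w$ independently with probability $1/\tau$. For a cell $(u,v)$ that is not heavy, write $\theta_w=-Y_{vw}-Z_{wu}$. Let $X'_{uv}$ be the $(R+1)$-th largest of the values $\theta_w$ with $w\in S$. If that value does not exist or is below $-\Lambda$, use $-\Lambda$. At most $R$ values $\theta_w$ exceed $X_{uv}$, so $X'_{uv}\le X_{uv}$.

Order the indices by decreasing $\theta_w$. Every $w$ with $\theta_w>X'_{uv}$ is met before $R+1$ members of $S$ have been seen. The expected number of such $w$ is therefore at most $(R+1)\tau$. Hence the expected number of violations of $(X',Y,Z)$ is at most
$$M+n^2(R+1)\tau\le4\tau^2M.$$
By Markov's inequality, some $S$ with $|S|\le3n/\tau$ gives at most $12\tau^2M$ violations.

The matrix $X'$ can be computed from $R$, $S$, the entries $Y_{vw}$ and $Z_{wu}$ with $w\in S$, and the heavy cells with their values. This description has $O((n^2/\tau)\log(n\Lambda))$ bits.

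The definition of a violation is cyclically symmetric. Starting with $M=n^2$, we can therefore replace $X$, then $Y$, then $Z$. We obtain three matrices with short descriptions and at most $12^3\tau^6n^2$ violations. To build the list, enumerate all triples of descriptions and keep those that meet this bound. ◀

We also use the following form of Cook's theorem [9, 20]. Every language accepted by a nondeterministic random access machine in time $L\log^{O(1)}L$ has a many-one reduction to CNF-SAT running in time $L\log^{O(1)}L$.

▶ **Theorem 10.** *Each of the following problems can be solved in time $O(2^{n^{2-\varepsilon}})$ for some $\varepsilon>0$ if and only if SH is false:*

1. *the length-bound problem, with costs and finite bounds at most a fixed polynomial in $n$, with or without a budget for Obj 2 or Obj 3;*
2. *satisfiability of three-layer instances;*
3. *Obj 2 with unit costs and only unbounded positive constraints (Directed Steiner Network);*
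4. *deciding whether the ones of an $n\times n$ Boolean matrix can be covered by $k$ all-one rectangles (Boolean rank).*

**Proof.** First suppose that CNF-SAT can be solved in time $O(2^{L^{1-\varepsilon}})$. Problems 2 and 3 are special cases of problem 1. Problem 4, where we may assume $k\le n$, is a three-layer instance: take $|B|=k$, all edges between consecutive layers, the ones as $PRC$ and the zeros as $NRC$. It is therefore enough to solve problem 1.

Let $\Lambda=n^{O(1)}$ exceed all finite bounds and the costs of all simple paths. Give each unbounded negative constraint the bound $\Lambda$. For a subgraph $G'$, let $Y_{vw}$ be the cost of $(v,w)$ if this edge is in $G'$, and $\Lambda$ otherwise. Then $G'$ satisfies $NRC$ exactly when there is an integer matrix $X$, with entries in $[0,\Lambda]$, such that:

- $X_{ss}=0$ for all $s$, and $X_{st}\ge\lambda$ for all $(s,t,\lambda)\in NRC$;
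- $(X,Y,-X^{\mathsf T})$ has no violations.

Indeed, these conditions make $X$ a lower bound on the distances in $G'$. Conversely, we can take $X$ to be the distances truncated at $\Lambda$.

Apply Lemma 9 with $\tau=\lceil n^{\varepsilon/6}\rceil$. For each member of the list, ask whether there are $G'$ and $X$ that satisfy $PRC$, the budget and the first condition, such that $(X,Y,-X^{\mathsf T})$ is entrywise at least that member and shares none of its violations. Increasing entries creates no violations, so a positive answer gives a solution. By Lemma 9, every solution gives a positive answer for some member.

The input to this question consists of the instance in matrix form, the member and its violations. Its length is at least $n^2$ and at most $O(\tau^6n^2\log n)$. A certificate consists of $G'$, $X$ and an out-tree in $G'$ from each vertex, given by a parent, a depth and a path cost for each vertex of the tree. The trees certify $PRC$ and any budget for Obj 3. With random access, all conditions can be checked in quasi-linear time.

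Each question thus reduces to a formula of length $n^{2+\varepsilon+o(1)}$. The total time is
$$2^{O(n^{2-\varepsilon/6}\log n)}\cdot2^{n^{(2+\varepsilon)(1-\varepsilon)+o(1)}}=O\big(2^{n^{2-\varepsilon/7}}\big).$$

Now assume SH. Theorem 8 with $\alpha=1$ gives the lower bound for problems 1 and 2.

For problem 3, take the array formula in the proof of that theorem. Use the vertices of Lemma 5 with different edges:

- $W\to r$ for $r\in W$;
- $r\to(j,\sigma)$ for each occupied cell $(r,j)$ and each $\sigma$ (the *literal edges*);
- $(j,\sigma)\to j$, and $(j,\sigma)\to T$ for $(j,\sigma)\in T$.

Force every non-literal edge by a positive constraint between its ends. Require $(r,j)$ for each occupied cell and $(W,T)$ for each clause. Set the budget to the number of forced edges plus the number of variables. A solution within the budget keeps exactly one literal edge per variable, which we read as its true literal. Then $W$ reaches $T$ exactly when the clause is satisfied. The number of vertices is unchanged, so the same lower bound follows.

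Finally, we reduce problem 2 to problem 4. We may assume that no pair is both positive and negative. For each $a\in A$, add a middle vertex with an edge from $a$ and edges to all $c\in C$ for which $(a,c)$ is unconstrained, and make those pairs positive. This preserves satisfiability, and every pair in $A\times C$ is now constrained.

The matrix has rows $A$ and columns $C$, and also rows $r_b^1,r_b^2,r_b^3$ and columns $c_b^1,c_b^2,c_b^3$ for each $b\in B$. Its ones are the positive pairs, the entries $(r_b^1,c_b^1)$, and the entries of the rectangles
$$\{r_b^1,r_b^2\}\times(out(b)\cup\{c_b^2\})\quad\text{and}\quad(in(b)\cup\{r_b^3\})\times\{c_b^1,c_b^3\}.$$
Pad it with zeros to a square matrix of order $O(n)$, and set $k=3|B|$.

Suppose a solution gives $b$ the in-neighbours $I_b$ and the out-neighbours $O_b$. The displayed rectangles, together with the rectangles $(I_b\cup\{r_b^1\})\times(O_b\cup\{c_b^1\})$, form a cover of size $k$.

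Conversely, no all-one rectangle contains two of the $k$ entries $(r_b^i,c_b^i)$. A cover of size $k$ therefore has one rectangle for each of them. For $i=2,3$ this rectangle misses $A\times C$. For $i=1$ it meets $A\times C$ in a set $I_b\times O_b$ with $I_b\subseteq in(b)$ and $O_b\subseteq out(b)$. Keeping the edges from $I_b$ to $b$ and from $b$ to $O_b$ connects exactly the positive pairs. ◀

## 4 Nogood Learning Approaches

In this section we use no complexity hypothesis. All instances have three layers.

### 4.1 Variables and refutations

A solver may use any variables of the following two kinds, each regarded as a function of $G'$.

- **Local variables** are determined by the presence or absence of at most two edges.
- **Pair variables** belong to a pair $(a,c)\in A\times C$. They are $br_{ac}$ (whether $a$ reaches $c$), $pc_{ac}$ (the distance), and $dom_{avc}$ for $v\in V$ (whether all paths from $a$ to $c$ contain $v$).

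These include all variables of the models LBRC, LBRC+TC, LBRC+Dom and Dreachable in [18]. The edge variables $be$ and $ep$ are local. The variables $br$, $pc$ and $dom$ of a pair outside $A\times C$ depend on at most one edge. The tail of an edge $(v,w)$ is never in $C$, so the sum $pc_{uv}+ep_{\langle v,w\rangle}$ is local. So is the membership of $(v,w)$ in the subgraph reached from $u$.

A *nogood* is a disjunction of conditions, each on the value of one variable.

▶ **Definition 11** ($\kappa$-refutation). *A $\kappa$-explanation is a nogood that contains pair variables of at most $\kappa$ pairs, and that holds in every subgraph satisfying $NRC$ and some fixed set of at most $\kappa$ positive constraints. A $\kappa$-refutation is a sequence of nogoods ending with the empty one. Each is a $\kappa$-explanation, or is implied by two earlier nogoods when the variables are treated as independent.*

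A lazy clause generation solver [16] whose explanations have this form produces a $\kappa$-refutation on an unsatisfiable instance, whatever its branching and restart policies. The path-cost, transitivity and dominator implications of [18] involve at most three pairs. Explaining a fact about one pair by arbitrarily many present or absent edges involves one pair. Complete propagation from one source involves at most $n$. Some limit on $\kappa$ is necessary, since otherwise the empty nogood is itself an explanation.

### 4.2 Instances

There is a constant $\eta>0$ such that, for every even $k\ge4$, some cubic graph on $k$ vertices has at least $\eta|S|$ edges leaving every set $S$ of at most $k/2$ vertices [6]. Take such graphs $\Gamma_1,\Gamma_2$ on $k_1,k_2$ vertices. Let $\Gamma$ be their Cartesian product, with $\nu=k_1k_2$ vertices. We write $\partial S$ for the set of edges leaving $S$.

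The product also expands. Let $S$ have density $\mu$ in $\Gamma$, and pick $(u,v)$ and $(u',v')$ independently and uniformly. If $S$ separates them, it separates one of them from $(u',v)$. Hence $\mu(1-\mu)$ is at most the sum, over the two factors, of the average of $\mu'(1-\mu')$, where $\mu'$ is the density of $S$ in a copy of that factor. A copy of $\Gamma_i$ contributes at least $\eta k_i\mu'(1-\mu')$ edges to $\partial S$. Thus $|\partial S|\ge\eta\nu\mu(1-\mu)$, and
$$\nu/3\le|S|\le2\nu/3\quad\Longrightarrow\quad|\partial S|\ge2\eta\nu/9.\tag{1}$$

We construct the instance in four steps.

1. Give each edge of $\Gamma$ three *bits*. At each vertex, impose an *equation* on the parity of its 18 incident bits: odd at one vertex and even at all others. Summing the equations shows that they are inconsistent.
2. Represent each bit by two Boolean variables, made equal by two binary *short* clauses. For each equation and each assignment of its bits that violates it, add the *long* clause of 36 literals that excludes this assignment on both copies.
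3. Properly colour the edges of $\Gamma_1$ with five colours. An edge of $\Gamma$ has the form $(u,f)\in V(\Gamma_1)\times E(\Gamma_2)$ or $(e,v)\in E(\Gamma_1)\times V(\Gamma_2)$. Put the six variables of $(u,f)$ in row $u$ and columns $(f,i)$, for $1\le i\le6$. Put those of $(e,v)$ in row $e$ and columns $(\mathrm{colour}(e),v,i)$. The set $W_u$ consisting of $u$ and its three incident edges is then a window. Every clause concerns edges at a single vertex $(u,v)$, and we assign it $W_u$.
4. Apply Lemma 5. Then, for each $a\in A$, add two middle vertices, each with an edge from $a$ and with edges to all $c\in C$ for which $(a,c)$ is unconstrained. Call these new edges *bypass edges*.

The test of a clause at $(u,v)$ uses columns from a set of constant size that depends only on $v$. The instance therefore has $O(k_1+k_2)$ vertices and $4k_1$ negative constraints. It is unsatisfiable, because bypass edges lie on no path between a constrained pair.

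The duplicated bits and the bypass edges make the pair variables uninformative, as the next lemma shows. A *2-DNF* is a disjunction of terms of at most two literals.

▶ **Lemma 12.** *A $(\nu/6)$-refutation of this instance yields an equally long sequence of 2-DNFs over the bits, ending with false, in which each member is implied by at most $\nu/3$ equations or by two earlier members.*

**Proof.** For an assignment $\pi$ to the bits, give both copies of each bit the same value. Let $G_\pi$ be the subgraph from Lemma 5, with all bypass edges added. It satisfies all constraints, except possibly those of long clauses. The presence of each edge depends on at most one bit.

We replace every solver variable by a function of at most two bits. In the following cases we use its value in $G_\pi$.

- A local variable depends on at most two bits.
- A negative pair is never connected, so its variables are constant.
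- An unconstrained pair always has two paths through different middle vertices, so its variables are constant.
- The variables of a pair $(r,j)$, or of the pair of a short clause, depend on one bit.

For the pair of a long clause, we use the constant values of a pair joined through two different middle vertices. These are its values in $G_\pi$ whenever $\pi$ satisfies the corresponding equation, because then both copies of some literal are true.

Each nogood becomes a 2-DNF, and implications between nogoods are preserved. Consider an explanation. Take the equations of the long clauses whose pairs it mentions or whose positive constraints it assumes. There are at most $\nu/3$ of them. If $\pi$ satisfies them, then the explanation holds in $G_\pi$, and all its variables have been replaced by their values in $G_\pi$. Hence its 2-DNF is true. ◀

### 4.3 Length of refutations

▶ **Theorem 13.** *There are constants $\gamma>0$ and $q_0$ such that, for all $q_0\le q\le n$, some unsatisfiable three-layer instance with at most $n$ vertices and at most $q$ negative constraints has no $\gamma qn$-refutation with fewer than $2^{\gamma qn}$ nogoods. Every unsatisfiable three-layer instance of this size has a $1$-refutation with fewer than $2^{qn+1}$ nogoods.*

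**Proof.** We start with the upper bound. Fix the status of the at most $qn$ edges that leave sources of negative constraints. Keep all other edges, except those from $B$ to $C$ that complete a forbidden path. This is the largest subgraph that extends the choice and satisfies $NRC$, and it violates some positive constraint. The nogood excluding the choice is therefore a $1$-explanation. Resolving these nogoods along a binary tree gives the empty nogood.

For the lower bound, use the instance of Section 4.2 with $k_1=\Theta(q)$ and $k_2=\Theta(n)$, small enough to meet the size limits. Then $\nu=\Omega(qn)$. Put $h=\lfloor\eta\nu/200\rfloor$. It suffices to show that a sequence as in Lemma 12 has at least $(12/11)^h$ members.

*Restricting the bits.* For each edge of $\Gamma$ independently, leave one of its three bits free, chosen uniformly, and fix the other two uniformly at random. The equations become parity equations with one bit per edge. We claim that any 2-DNF becomes computable by a decision tree of depth at most $14h$, except with probability at most $(11/12)^h$.

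Discard contradictory terms. We may assume that no term is empty. The restriction makes a literal true with probability $1/3$, and a term true with probability at least $1/12$. Take a maximal family of terms that touch pairwise disjoint sets of edges of $\Gamma$. If it has at least $h$ terms, the 2-DNF becomes true except with probability at most $(11/12)^h$.

Otherwise, some set $U$ of at most $2h$ edges is touched by every term. Each of the at most $64^h$ assignments to the bits of $U$ leaves a constant or a disjunction of literals. A disjunction that touches at least $12h$ edges fails to become true with probability at most $(2/3)^{12h}$. Since $64(2/3)^{12}<1/2$, all such disjunctions become true except with probability at most $2^{-h}$. A decision tree can then query the free bits of $U$, followed by at most $12h$ others. This proves the claim.

If the sequence has fewer than $(12/11)^h$ members, some restriction gives all of them depth at most $14h$. Fix such a restriction.

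*Deriving a contradiction.* Call a partial assignment $\beta$ to the free bits *bad* if it is inconsistent with some set of at most $\nu/3$ equations.

Let $S$ be a minimal set of vertices whose equations are inconsistent with $\beta$. Then $\beta$ assigns every edge of $\partial S$. Otherwise, let $v\in S$ be the end of an unassigned edge of $\partial S$. By minimality we could satisfy the equations of $S\setminus\{v\}$, and then use that edge to satisfy the equation of $v$.

This has two consequences. First, the empty assignment is not bad, because $\Gamma$ is connected. Second, suppose that $|\beta|\le42h$ and that both extensions of $\beta$ at some bit are bad. Then $\beta$ is inconsistent with a set of at most $2\nu/3$ equations. A minimal such set $S$ has $|\partial S|\le42h<2\eta\nu/9$. By (1), $|S|<\nu/3$, so $\beta$ is bad.

We now show by induction along the sequence that every $\beta$ of size at most $14h$ that forces a member to be false is bad. This is immediate for a member implied by at most $\nu/3$ equations. Otherwise, extend $\beta$ by running the decision trees of the two premises. Each resulting assignment has size at most $42h$, and contains a branch of one of the trees on which that premise is false. The branch is bad by induction, so the assignment is bad. Applying the second consequence from the leaves upwards shows that $\beta$ is bad.

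Finally, the empty assignment forces the last member to be false, so it is bad. This contradicts the first consequence. ◀

## 5 Conclusions and Future Work

For polynomially bounded costs, saving a power of $n$ in the exponent of exhaustive search over subgraphs is equivalent to refuting SH. Under SH, the best exponent for $q=n^\alpha$ negative constraints, $0<\alpha\le1$, is $qn$ up to subpolynomial factors. For the learning solvers of Definition 11, with $\kappa$ at most a small constant times $qn$, the worst case on three-layer instances is $2^{\Theta(qn)}$ unconditionally, for $q_0\le q\le n$.

These results concern the worst case. The quadratic exponents need dense graphs, so they do not apply to the planar road networks tested in [18]. Theorem 13 also does not cover solvers that introduce other non-local variables, or that reason algebraically.

Two questions remain. The first is whether length bounds force the factor $\log n$ in the exponent of Proposition 3 on learning solvers. The second is how the exponent depends on the number of positive constraints, of which our hardest instances have nearly $n^2$.
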